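# INTEGRAL MATCHING AT HIGH DEGREE: SHARP LOSS BOUNDS FOR LIPSCHITZ DYNAMICS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Integral matching fits an Ordinary Differential Equation (ODE) by minimizing a collocation residual in place of the trajectory error. We determine how well the residual controls this error on one subinterval of length $h$, for fully observed dynamics with Euclidean Lipschitz constant $L_f$ and a large number $K$ of right Radau nodes. Let $\lambda=hL_f$, and let $\Gamma$ be the best constant bounding the trajectory error by the residual plus the quadrature error. We prove that $\Gamma$ passes from finite to infinite at $\lambda=\log(b_nK)+O(1/\log K)$. Here $b_1=\pi e^2(3/5)^{1/4}$ for scalar equations, and $b_n$ takes a single smaller value in all dimensions $n\ge2$. Below the transition window, $\Gamma$ has exact order $e^\lambda/(1-e^\lambda/(b_nK))$. When $1\ll e^\lambda\ll K$, it is asymptotic to $\sqrt{\pi/8}\,e^\lambda$. The same threshold governs unique solvability of the Radau IIA equations for all Lipschitz vector fields.

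## 1 INTRODUCTION

Surrogate losses make it possible to fit an ODE to data without calling a solver. They are useful to the extent that a small surrogate loss implies an accurate trajectory. We study this implication for the method of *ODE Parameter Identification: An Integral Matching Approach*, cited below as IMATCH.

### 1.1 PROBLEM STATEMENT

Let $0<\tau_1<\dots<\tau_K=1$ be the right Legendre-Gauss-Radau nodes, and $l_j$ their Lagrange polynomials of degree $K-1$. Put $A_{ij}=\int_0^{\tau_i}l_j$. We are given values $X_0,\dots,X_K\in\mathbb R^n$ of the state at times $0,h\tau_1,\dots,h\tau_K$. The model $f=f(\cdot,\Theta)$ is globally $L_f$-Lipschitz for the Euclidean norm $|\cdot|$. Let $\hat x$ solve $\dot x=f(x)$ with $\hat x(0)=X_0$, and put $\hat X_j=\hat x(h\tau_j)$. With $\|X\|^2=\sum_{j=1}^K|X_j|^2$, define

$$\mathrm{Res}(X)_i=X_i-X_0-h\sum_{j=1}^KA_{ij}f(X_j),$$

$$L_1=\|X-\hat X\|^2,\qquad L_2=\|\mathrm{Res}(X)\|^2,\qquad Q=\|\mathrm{Res}(\hat X)\|^2 .$$

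These are the trajectory loss, the integral matching loss, and the quadrature error along the exact solution. We seek the least constant $\Gamma=\Gamma_{K,n}(\lambda)$ such that

$$\sqrt{L_1}\le\Gamma\big(\sqrt{L_2}+\sqrt Q\big)\tag{1}$$

for all data and all models with $hL_f\le\lambda$. If there is none, we set $\Gamma=\infty$.

**Note:** The data may be noisy, and $\Theta$ may be any iterate of the descent. The matrix $A$ is that of Radau IIA. This is the node convention under which the scheme has the order $2K-1$ quoted in IMATCH.

### 1.2 CONTRIBUTIONS

Theorem 3.1 of IMATCH bounds $L_1$ from above in terms of $L_2$. At a general iterate, the factor multiplying $L_2$ grows linearly with $K$, and a term of size $KL_f^2L_g^2h^4e^{2\lambda}$ remains when $L_2=0$. Here $L_g$ is a Lipschitz constant of the defect of the interpolant. We strengthen this result as follows.

1. **Optimal constant:** For large $K$ and $e^\lambda/K$ bounded away from $b_n$ from below, (1) holds with $\Gamma$ of order $e^\lambda$, uniformly in $K$ and $n$. The only remainder is $Q$, which is spectrally small for smooth solutions. If $\lambda\to\infty$ and $e^\lambda/K\to0$, then $\Gamma\sim\sqrt{\pi/8}\,e^\lambda$.
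2. **Optimal range:** As $K\to\infty$, we locate the largest admissible $\lambda$ up to an additive error $O(1/\log K)$, and find the order at which $\Gamma$ blows up. Beyond the threshold, (1) fails for every constant, even when $L_2=0$.
3. **Consequences:** We obtain the same threshold for unique solvability of Radau IIA, and a comparison between the minimizers of the two losses. We also give elementary bounds valid for every $K$ and $h$, and correct an exponent in part i) of the IMATCH theorem.

**Plan:** Section 2 reviews earlier bounds and the facts about Radau nodes that we use. Section 3 develops the tools, then states and proves the main result, Theorem 3.4. Section 4 discusses limitations. The supporting statements are proved in the appendices.

## 2 BACKGROUND AND RELATED WORK

Inequality (1) is both a guarantee for a surrogate loss and a stability estimate for an implicit Runge-Kutta method, so two lines of work are relevant.

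**Surrogate losses:** Varah (1982) fits derivatives of a smoothed trajectory, and Messenger and Bortz (2021) use a weak form. Dattner and Klaassen (2015) prove $\sqrt{\text{sample size}}$ rates for integral estimators in models linear in functions of the parameters. Reyes-Velázquez and Güttel (2026) give a local, first-order error analysis for integral collocation in reaction networks. These works do not address the best constant in (1).

**Stability of implicit schemes:** The closest degree-uniform result that we know is that of Hager et al. (2019). They prove $\|A\|_\infty=1$, in our normalization, and deduce stability of Radau collocation when the step times the sup-norm Lipschitz constant is below 1. See also Caklovic (2022). For Galerkin time stepping, Schötzau and Schwab (2000) and Holm and Wihler (2018) obtain step restrictions independent of the degree.

Under a one-sided Lipschitz condition, solvability and sensitivity to residuals were studied by Crouzeix et al. (1983), Dekker (1984), Hundsdorfer and Spijker (1987), and Kraaijevanger and Schneid (1991). That theory covers stiff dissipative problems, which ours does not. When only $L_f$ is known, all these conditions keep $\lambda$ bounded as $K$ grows.

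Table 1: Sufficient step restrictions for stability or unique solvability, when only a Lipschitz constant is known.

| METHOD | RESTRICTION | REF |
|---|---|---|
| Radau, contraction | $\lambda<1$ | Hager et al. (2019) |
| Radau, coercivity, $K\ge2$ | $\lambda<1/(2\tau_{K-1})$ | Hairer and Wanner (1996), §IV.14 |
| Continuous Galerkin | $\lambda<1$ | Holm and Wihler (2018) |
| Radau, large $K$ (sharp) | $\lambda<\log(b_nK)-C/\log K$ | This paper |

### 2.1 RADAU COLLOCATION

Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ are absolute unless stated otherwise. In particular, they do not depend on $n$.

Let $P_k$ be the Legendre polynomials on $[0,1]$, with $P_k(1)=1$. The nodes are the zeros of $P_K-P_{K-1}$. Put $p_j=P_K(\tau_j)$ and $\chi_j=\operatorname{sgn}p_j$. The weights $w_j=\int_0^1l_j=\tau_j/(K^2p_j^2)$ give a quadrature exact to degree $2K-2$.

Write $\tau_j=\sin^2\varphi_j$ with $0=\varphi_0<\dots<\varphi_K=\pi/2$, and let $\bar\tau_j=\max(1-\tau_j,K^{-2})$. The classical estimates for Jacobi zeros and weights, see Szegő (1975), §§8.9 and 15.3, and Nevai (1979), give

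$$\varphi_j-\varphi_{j-1}\asymp K^{-1},\qquad w_j\asymp K^{-1}(\tau_j\bar\tau_j)^{1/2},\qquad |p_j|\asymp K^{-1/2}(\tau_j/\bar\tau_j)^{1/4}.\tag{2}$$

Call $j$ *regular* if $K^{-1/2}\le\tau_j\le1-K^{-1/2}$. For regular $j$, as recalled in Appendix B,

$$w_j=\frac\pi K\sqrt{\tau_j(1-\tau_j)}\,\big(1+O(K^{-1/2})\big),\qquad |p_j|=\frac{1+O(K^{-1/2})}{\sqrt{\pi K}}\Big(\frac{\tau_j}{1-\tau_j}\Big)^{1/4}.\tag{3}$$

## 3 ANALYSIS FOR FULLY OBSERVED SYSTEMS

### 3.1 FOUNDATIONS OF THE ANALYSIS

We first remove the vector field from the problem. Reductions of this kind are standard in Runge-Kutta solvability theory, see Kraaijevanger and Schneid (1991). Call a pair $e,g\in(\mathbb R^n)^K$ *admissible* if $e\ne0$ and $|g_j|\le\lambda|e_j|$ for every $j$.

**Lemma 3.1** (Appendix A). *The constant $\Gamma$ is the supremum of $\|e\|/\|e-Ag\|$ over admissible pairs. If $e=Ag$ for some admissible pair, there are models with $hL_f\le\lambda$, and data, for which $L_2=0$ and $Q/L_1$ is arbitrarily small. For these models, $\mathrm{Res}=0$ has at least two solutions.*

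In particular, $\Gamma\ge1$ and $\Gamma$ is nondecreasing in $\lambda$.

Exact integration only uses the past. The next lemma measures how far $A$ is from having this property. Put $E_{ij}=A_{ij}-w_j\mathbf 1_{j<i}$.

**Lemma 3.2** (Appendix B). *The signs $\chi_j$ alternate. For $i<j$,*

$$A_{ij}=w_jp_ip_j\kappa_{ij},\qquad 1\le\kappa_{ij}\le1+\frac{2(1-\tau_j)}{\tau_j-\tau_i}.\tag{4}$$

*For all $i,j$, we have $|E_{ij}|\lesssim K^{-1}(1+|i-j|)^{-1}$.*

We now pass to the time variable $s=\lambda\tau$. Assume that $K$ is large and $1\le\lambda\le\log(50K)$. Set

$$s_j=\lambda\tau_j,\qquad W_j=w_1+\dots+w_j,\qquad J_j=(\lambda W_{j-1},\lambda W_j].$$

The cells $J_j$ partition $(0,\lambda]$. Since $\sum_jA_{ij}=\tau_i$, Lemma 3.2 shows that every point of $J_j$ is within $O(\lambda K^{-1}\log K)$ of $s_j$.

Group the regular indices into consecutive pairs, leaving out the last one if necessary. The *interval* $J$ of a pair is the union of its two cells. Each pair contains one index of each sign. Finally, put

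$$\delta(s)=K^{-1/4}e^s+\frac{(1+s)^2}{\log K}.$$

The supremum and the integral of $e^{-s}\delta(s)$ over $[0,\lambda]$ are both $O(1/\log K)$.

**Lemma 3.3** (Appendix C). *Let $G^\pm:[0,\lambda]\to\mathbb R^n$ be measurable, with $|G^\pm(s)|\le Ne^s$. For paired $j$, let $g_j/\lambda$ be the mean of $G^{\chi_j}$ over the interval of its pair. For unpaired $j$, assume $|g_j|\le\lambda Ne^{s_j}$. Define*

$$y(s)=\int_0^s\frac{G^++G^-}2,\qquad \zeta=\frac1{\pi K}\int_{\lambda/2}^\lambda(\lambda-s)^{-1/4}\,\frac{G^+-G^-}2\,ds .$$

*Then $|\zeta|\lesssim Ne^\lambda/K$. There is an absolute constant $C_1$ such that, for every $i$ and every $s\in[0,\lambda]$ with $|s-s_i|\le K^{-1/2}$,*

$$\big|(Ag)_i-y(s)-\chi_is^{1/4}\zeta\big|\le C_1N\delta(s).\tag{5}$$

We will also need two sums. By (3), for regular $j$ and $s\in J_j$,

$$K|J_j|=\pi\sqrt{s(\lambda-s)}\,\big(1+O(K^{-1/3})\big).\tag{6}$$

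Only $O(K^{3/4})$ indices are not regular. Let $I=\int_0^\infty\sqrt s\,e^{-2s}ds=\sqrt{\pi/32}$. Comparing with the integrals of $e^{2s}/(\pi\sqrt{s(\lambda-s)})$ and $\pi\sqrt{s(\lambda-s)}\,e^{-2s}$ over $[0,\lambda]$ gives

$$S_1^2:=\frac1K\sum_je^{2s_j}=\frac{e^{2\lambda}}{\sqrt{2\pi\lambda}}\big(1+O(\lambda^{-1})\big),\qquad S_2^2:=K\sum_j|J_j|^2e^{-2s_j}=\pi I\sqrt\lambda\,\big(1+O(\lambda^{-1})\big).\tag{7}$$

Hence $S_1S_2=\sqrt{\pi/8}\,e^\lambda(1+O(1/\lambda))$.

### 3.2 QUALITATIVE DISCUSSION AND THE THRESHOLD CONSTANT

Formula (5) describes a feedback loop. An error that alternates between nodes near the end of the subinterval is sent back to its beginning, reduced by a factor of order $1/K$. The dynamics then amplify it by a factor of order $e^\lambda$. Each end of the subinterval contributes one constant to the gain of this loop. We now define these constants.

For $p,q\ge0$, let $\Phi(p,q)=\max(p,q)$ if $n=1$, and $\Phi(p,q)=\sqrt{p^2+q^2}$ if $n\ge2$. For $x,x'\in\mathbb R^n$,

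$$\frac{|x+x'|+|x-x'|}2\le\Phi(|x|,|x'|),\qquad \frac{p|x+x'|+q|x-x'|}2\le\Phi(p,q)\max(|x|,|x'|).\tag{8}$$

For $n=1$, both follow from $|x+x'|+|x-x'|=2\max(|x|,|x'|)$. For $n\ge2$, they follow from the parallelogram law and Cauchy-Schwarz.

For $a=\pm1/4$, let $Y_a$ solve $Y_a'=\Phi(Y_a,s^a)$ with $Y_a(0)=0$. Since $0\le Y_a'-Y_a\le s^a$, the function $e^{-s}Y_a(s)$ increases to a finite positive limit $\gamma_a$, and

$$0\le\gamma_a-e^{-s}Y_a(s)\le\int_s^\infty\sigma^ae^{-\sigma}d\sigma.\tag{9}$$

Write $Y=Y_{1/4}$, $B=Y_{-1/4}$, $\alpha=\gamma_{1/4}$ and $\beta=\gamma_{-1/4}$. We define

$$b_n=\frac\pi{\alpha\beta}.$$

For $n=1$, we have $Y_a=s^{1+a}/(1+a)$ until $s=1+a$, and $Y_a'=Y_a$ afterwards. Thus $\gamma_a=(1+a)^ae^{-1-a}$, and

$$b_1=\pi e^2(3/5)^{1/4}\approx20.43 .$$

For $n\ge2$, the value $Y_a(1+a)$ is strictly larger, so $b_n=b_2<b_1$. A rough numerical integration, which is not used in the proofs, gives $b_2\approx11$.

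Two further facts will be used. First, $B'(t)\lesssim e^t+t^{-1/4}$ and (9) give

$$\int_{\lambda/2}^\lambda B'(\lambda-s)\,ds\lesssim e^{\lambda/2},\qquad\int_{\lambda/2}^\lambda B'(\lambda-s)e^s\,ds\lesssim\lambda e^\lambda.\tag{10}$$

Second, $\Phi(p,q)$ is the maximum of $\mu p+\nu q$ over $\mu,\nu\ge0$ subject to $\mu+\nu=1$ if $n=1$, or to $\mu^2+\nu^2=1$ if $n\ge2$. Let $(\mu_a(s),\nu_a(s))$ be a maximizer at $(Y_a(s),s^a)$. Then $1-\mu_a\le\nu_a\le\min(1,s^a/Y_a)$, so

$$\int_0^\infty(1-\mu_a)<\infty.\tag{11}$$

### 3.3 GUARANTEES AND THEIR SHARPNESS

#### 3.3.1 The best constant at an arbitrary iterate

**Theorem 3.4.** *There are absolute constants $c,C,K_0>0$ with the following property. Let $n\ge1$, $K\ge K_0$ and $\lambda\ge1$, and put*

$$\theta=\frac{e^\lambda}{b_nK},\qquad\varepsilon=\frac C{\log K}.$$

*i) If $\theta<1-\varepsilon$, the best constant in (1) satisfies*

$$\Big(\sqrt{\frac\pi8}-\frac C\lambda\Big)e^\lambda\le\Gamma\le\Big(\sqrt{\frac\pi8}+\frac C\lambda\Big)\frac{e^\lambda}{1-\theta-\varepsilon}.$$

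*ii) If $\theta<1+\varepsilon$, then $\Gamma\ge c\,e^\lambda/(1-\theta+\varepsilon)$.*

*iii) If $\theta\ge1+\varepsilon$, then $\Gamma=\infty$. There are then models with $hL_f\le\lambda$, and data, for which $L_2=0$ and $Q/L_1$ is arbitrarily small.*

Parts i) and ii) give $\Gamma\asymp e^\lambda/(1-\theta)$ whenever $\theta\le1-2\varepsilon$. By monotonicity, this estimate extends to $\lambda<1$.

*Proof.* Admissible pairs remain admissible as $\lambda$ increases, so it suffices to treat $\theta\le2$. Then $e^\lambda\le50K$ and Section 3.1 applies. We take $K_0$ large enough that $\varepsilon<1/2$.

**Step 1: the upper bound.** Let $(e,g)$ be admissible, and put

$$u=Ag,\qquad r=e-u,\qquad R=\|r\|/\sqrt K,\qquad N=\max_je^{-s_j}|u_j|,\qquad\Delta=\frac N{\log K}+K^{-1/5}R.$$

Split $g=g'+g''$ with $|g'_j|\le\lambda|u_j|$ and $|g''_j|\le\lambda|r_j|$.

Let $\tilde r=|r_j|$ on $J_j$, and let $F(s)=\int_0^s\tilde r$. Since $w_j\lesssim1/K$, we have $\int\tilde r^2\lesssim\lambda R^2$ and $F\lesssim\lambda R$. Lemma 3.2 gives $\sum_jE_{ij}^2\lesssim K^{-2}$. For $|s-s_i|\le K^{-1/2}$, two applications of Cauchy-Schwarz yield

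$$|(Ag'')_i|\le F(\lambda W_{i-1})+O(\lambda K^{-1/2}R)\le F(s)+O(K^{-1/5}R).$$

On the interval of each pair, set $G^{\chi_j}=g'_j/\lambda$ for its two indices. Set $G^\pm=0$ elsewhere. Lemma 3.3 applies to $g'$ with $2N$ in place of $N$. For $|s-s_i|\le K^{-1/2}$, it gives

$$|u_i|\le|y(s)+\chi_is^{1/4}\zeta|+F(s)+\eta(s),\tag{12}$$

where $\eta$ is an absolute multiple of $N\delta+K^{-1/5}R$. Consequently $|G^\pm|\le|y\pm s^{1/4}\zeta|+F+\eta$ on $[0,\lambda]$.

We first bound $y$ in terms of $\zeta$. The first inequality in (8) gives, almost everywhere,

$$|y|'\le\Phi(|y|,s^{1/4}|\zeta|)+F+\eta .$$

The function $\Phi$ is homogeneous, and is nondecreasing and 1-Lipschitz in its first argument. Gronwall's lemma applied to $(|y|-|\zeta|Y)_+$ therefore gives

$$|y(s)|\le|\zeta|Y(s)+\int_0^se^{s-\sigma}(F+\eta)\,d\sigma.$$

Integrating the term in $F$ by parts, we obtain

$$|y(s)|+F(s)\le e^s\big(Z+O(\Delta)\big),\qquad Z:=\alpha|\zeta|+R_*,\qquad R_*:=\int_0^\lambda e^{-\sigma}\tilde r\,d\sigma.\tag{13}$$

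We next bound $\zeta$ in terms of $y$, using $B$ as a verification function in the sense of dynamic programming. Write $t=\lambda-s$. The second inequality in (8) gives

$$\frac d{ds}\big(B(t)|y|\big)+t^{-1/4}\frac{|G^+-G^-|}2\le B'(t)\big(\max_\pm|G^\pm|-|y|\big)\le B'(t)\big(s^{1/4}|\zeta|+F+\eta\big).$$

Integrate over $[\lambda/2,\lambda]$. By (10), the right side contributes at most a constant times

$$N\lambda K^{-1/4}e^\lambda+\lambda^2e^{\lambda/2}(N+R)\lesssim K\Delta.$$

Since $B(0)=0$, it follows from (9) and (13) that

$$\pi K|\zeta|\le B(\lambda/2)|y(\lambda/2)|+O(K\Delta)\le\beta e^\lambda Z+O(K\Delta).$$

Multiplying by $\alpha/(\pi K)$ and adding $R_*$, we get

$$Z\le\theta Z+R_*+O(\Delta).$$

By (12) and (13), $N\lesssim Z+\Delta$. For large $K$ this implies $N\lesssim Z+K^{-1/5}R$, and so $\Delta\lesssim Z/\log K+K^{-1/5}R$. Cauchy-Schwarz gives $R_*\le(1+O(K^{-1/2}))S_2R$. Hence, if $C$ is large enough,

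$$(1-\theta-\varepsilon)Z\le\big(S_2+O(K^{-1/5})\big)R.$$

Finally, (12) and (13) at $s=s_i$ give

$$\|e\|/\sqrt K\le R+S_1\big(Z+O(\Delta)\big)+O(\lambda^{1/4}e^\lambda N/K).$$

Insert the bounds on $N$, $\Delta$ and $Z$, and use (7) and $1/\log K\lesssim1/\lambda$. By Lemma 3.1, this proves the upper bound in i).

**Step 2: a way to build admissible pairs.** Let $\varrho(s)=\sqrt s\,e^{-s}$ and $m\ge0$. Suppose that $G^\pm$, $N$, $y$ and $\zeta$ are as in Lemma 3.3 and satisfy

$$|G^\pm|\le\big(|y\pm s^{1/4}\zeta|-d\big)_++m\varrho,\qquad d:=C_1N\delta.\tag{14}$$

Define $g$ as in that lemma, with $g_j=r_j=0$ for unpaired $j$. For paired $j$, let $r_j$ have length equal to the mean of $m\varrho$ over the interval of the pair. Give it the direction of $(Ag)_j$, or any direction if $(Ag)_j=0$. Put $e=Ag+r$.

By (5) and (14), $|g_j|\le\lambda(|(Ag)_j|+|r_j|)=\lambda|e_j|$. So the pair is admissible when $e\ne0$, and $\|e\|\ge\|Ag\|$. Jensen's inequality and (6) give

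$$\frac{\|r\|^2}K\le\big(1+O(K^{-1/3})\big)\int_0^\lambda\frac{m^2\varrho^2\,ds}{\pi\sqrt{s(\lambda-s)}}=\frac{m^2I}{\pi\sqrt\lambda}\big(1+O(\lambda^{-1})\big).\tag{15}$$

Fix unit vectors $v,v'$, equal if $n=1$ and orthogonal if $n\ge2$.

**Step 3: the lower bound in i).** We may assume that $\lambda$ is large, since otherwise the bound is trivial for large $C$. Take $N=2$ and $m=1$. Solve $U'=(U-d)_++\varrho$ with $U(0)=0$, and put $G^\pm=U'v$. Then $|G^\pm|\le2e^s$, $y=Uv$ and $\zeta=0$, and (14) holds.

From $U'\ge U-d+\varrho$ we get $U(s)\ge e^s(I-O(1/\log K))-O(1)$. By (5),

$$\|e\|/\sqrt K\ge S_1\big(I-O(1/\log K)\big)-O(1).$$

Together with (7) and (15), this gives $\Gamma\ge\sqrt{\pi/8}\,e^\lambda(1-O(1/\lambda))$.

**Step 4: parts ii) and iii).** For $\theta<1/2$, part ii) follows from Step 3 and $\Gamma\ge1$. Assume $1/2\le\theta\le2$, so that $\lambda=\log K+O(1)$. We construct functions satisfying (14) with $y=Uv$ and $\zeta=v'$.

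Let $m\in[0,m_0]$ and $\kappa\in[0,1]$, where $m_0$ is an absolute constant chosen below. With $t=\lambda-s$, set

$$G^\pm=\begin{cases}\big[(|Uv\pm s^{1/4}v'|-d)_++m\varrho\big]\,v,&s\le\lambda/2,\\[2pt](1-\lambda^{-2})\,U\,\big[\mu_{-1/4}(t)\,v\pm\kappa\,\nu_{-1/4}(t)\,v'\big],&s>\lambda/2.\end{cases}$$

Here $U\ge0$ solves $U'v=(G^++G^-)/2$ with $U(0)=0$. This equation is Lipschitz in $U$ and does not involve $\kappa$. Since $U'\le U+s^{1/4}+m_0\varrho$, we have $|G^\pm|\le Ne^s$ for some $N$ depending only on $m_0$, whatever the function $d\ge0$. We use this $N$ to define $d$.

On $[0,\lambda/2]$, the mean of the two numbers $|Uv\pm s^{1/4}v'|$ equals $\Phi(U,s^{1/4})$. Therefore

$$U'\ge\Phi(U,s^{1/4})-d+m\varrho\ge Y'+\mu_{1/4}(U-Y)-d+m\varrho .$$

By (11), $e^{s-\sigma}\lesssim\exp\int_\sigma^s\mu_{1/4}\le e^{s-\sigma}$. Integrating and using (9), we find

$$e^{-\lambda/2}U(\lambda/2)\ge\alpha(1+c_0m)-O(1/\log K).\tag{16}$$

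The constant $c_0>0$ depends only on $\varrho$, $\alpha$ and the integral in (11). In particular it does not depend on $N$, and we may fix $m_0=2/c_0$.

On $[\lambda/2,\lambda]$, we have $U'=(1-\lambda^{-2})\mu_{-1/4}(t)U$. By (11) and (16), $U\asymp e^s$ there. On the same interval $s^{1/4}+d\lesssim K^{-1/4}e^s$, so for large $K$,

$$|G^\pm|\le(1-\lambda^{-2})U\le U-s^{1/4}-d.\tag{17}$$

Thus (14) holds on all of $[0,\lambda]$, provided that $\zeta=v'$.

By construction $\zeta=\kappa\Lambda v'$, where

$$\Lambda=\frac{1-\lambda^{-2}}{\pi K}\int_{\lambda/2}^\lambda t^{-1/4}\nu_{-1/4}(t)\,U\,ds.$$

The definition of $(\mu_{-1/4},\nu_{-1/4})$ gives

$$\frac d{ds}\big(B(t)U\big)+(1-\lambda^{-2})\,t^{-1/4}\nu_{-1/4}(t)\,U=-\lambda^{-2}B'(t)U.$$

Integrate, and use (9), (10) and (16). For an absolute constant $C_2$,

$$\Lambda\ge\frac{B(\lambda/2)U(\lambda/2)-O(e^\lambda/\lambda)}{\pi K}\ge\theta(1+c_0m)-\frac{C_2}{\log K}.$$

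Choose

$$m=\frac2{c_0}\Big(1-\theta+\frac{C_2}{\log K}\Big)_+ .$$

For large $K$ we have $m\le m_0$. Since $\theta\ge1/2$, we also have $\Lambda\ge1$. Taking $\kappa=1/\Lambda$ gives $\zeta=v'$, so Step 2 applies.

By (5) and (17), $|(Ag)_i|\gtrsim e^{s_i}$ whenever $s_i>\lambda/2$. Hence

$$\|e\|^2/K\gtrsim S_1^2-e^\lambda\gtrsim e^{2\lambda}/\sqrt\lambda.$$

If $m>0$, then (15) gives $\Gamma\gtrsim e^\lambda/m$. If $m=0$, then $e=Ag\ne0$. Taking $C\ge C_2$ and applying Lemma 3.1 proves ii) and iii). $\square$

**Corollary 3.5.** *Let $\lambda^*_{K,n}$ be the supremum of those $\lambda$ for which the Radau IIA equations $\mathrm{Res}(X)=0$ have exactly one solution, for every $X_0\in\mathbb R^n$ and every $f$ with $hL_f\le\lambda$. As $K\to\infty$, uniformly in $n$,*

$$\lambda^*_{K,n}=\log K+\log b_n+O(1/\log K).$$

*Proof.* If $\theta<1-\varepsilon$, Theorem 3.4 and Lemma 3.1 give $\|X-X'\|\le\Gamma\|\mathrm{Res}(X)-\mathrm{Res}(X')\|$ with $\Gamma<\infty$. So the continuous map $\mathrm{Res}$ is injective and has closed range. Its range is open by invariance of domain, so it is bijective. If $\theta\ge1+\varepsilon$, Step 4 and Lemma 3.1 give a model with two solutions. $\square$

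#### 3.3.2 Bounds for every degree, minimizers and noise

The following estimates need no restriction on $K$ or $\lambda=hL_f$. They use standard arguments. In particular, part b) is a residual and Gronwall estimate of the kind used by Kyza et al. (2018).

**Proposition 3.6** (Appendix D). *There is an absolute constant $C_0$ such that, for all $K$, $n$, $h$ and all data:*

*a)* $|\sqrt{L_1}-\sqrt{L_2}|\le\sqrt Q+C_0\lambda\sqrt{L_1}$.

*b)* $\sqrt{L_1}\le\sqrt{L_2}+C_0\lambda e^\lambda\big(\sqrt{L_2}+hM/\sqrt K\big)$, *where* $M=\max_j|f(X_j)|$.

*c) If $1\le k\le K$ and $\hat x\in W^{k+1,\infty}$, then $Q\le C(k)\,K^{1-2k}h^{2k+2}\|\hat x^{(k+1)}\|_\infty^2$. The case $k=1$ always applies.*

Part b) remains available above the threshold. Its contribution to $L_1$ at $L_2=0$ is $O(L_f^2M^2h^4e^{2\lambda}/K)$, whereas the corresponding term in IMATCH carries a factor $K$. Unlike $Q$, it does not improve with the smoothness of $\hat x$.

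**Minimizers:** Suppose that all models in the family satisfy $hL_f\le\lambda$, that $\Gamma<\infty$, and that $\Theta^*$ minimizes $L_2$. By (1) and part a), for every $\Theta$,

$$\sqrt{L_1(\Theta^*)}\le\Gamma\Big[(1+C_0\lambda)\sqrt{L_1(\Theta)}+\sqrt{Q(\Theta)}+\sqrt{Q(\Theta^*)}\Big].$$

**Noise:** If $X^\circ$ denotes the noiseless nodal values, (1) gives $\|X^\circ-\hat X\|\le\|X-X^\circ\|+\Gamma(\sqrt{L_2}+\sqrt Q)$. No assumption on the distribution of the noise is needed.

**The order at zero loss:** Part i) of the IMATCH theorem states that $L_2=0$ implies $L_1=O(h^{4K-2})$. For $K\ge3$, this exponent is too large. Fix $K$, take $f(x)=x$ and $X_0=1$, and let $X$ solve $\mathrm{Res}(X)=0$. For small $h$ these values increase, so they are noiseless samples of some smooth scalar ODE. Taylor expansion gives

$$\mathrm{Res}(\hat X)_1=\frac{h^{K+1}}{K!}\int_0^{\tau_1}\prod_j(\tau-\tau_j)\,d\tau+O_K(h^{K+2}).$$

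The integrand has constant sign. By a) and c), $L_1$ has exact order $h^{2K+2}$. This is the familiar gap between the stage order $K$ and the endpoint order $2K-1$.

## 4 LIMITATIONS AND FURTHER WORK

Theorem 3.4 is asymptotic in $K$. We have not computed $C$ or $K_0$, so it gives no numerical threshold at the degree $K=30$ used in IMATCH. It also leaves the finiteness of $\Gamma$ undecided in a window of width $O(1/\log K)$.

The lower bounds are worst-case statements over all Lipschitz fields. The extremal fields are small, narrow perturbations of a constant field, and in dimension one they are ReLU networks. They do not show that the method fails on a given smooth system. A uniform bound on second derivatives may enlarge the admissible range.

We treat one subinterval and full observations. Long horizons and latent components are not covered.

## 5 CONCLUSION

For Lipschitz dynamics and a large number of Radau nodes, the integral matching loss controls the trajectory loss, up to quadrature error, as long as $e^{hL_f}$ stays below $b_nK(1-O(1/\log K))$. This range is sharp, and so are the order of blow-up at its boundary and the leading constant $\sqrt{\pi/8}$ when $1\ll e^{hL_f}\ll K$. The obstruction comes from the entries of the integration matrix far above its diagonal.

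## REFERENCES

- IMATCH. *ODE Parameter Identification: An Integral Matching Approach.* Anonymous manuscript.
- G. Caklovic (2022). The infinity norm bounds and characteristic polynomial for high order RK matrices. arXiv:2203.04086.
- C. Canuto, M. Y. Hussaini, A. Quarteroni, T. A. Zang (2006). *Spectral Methods: Fundamentals in Single Domains.* Springer.
- M. Crouzeix, W. H. Hundsdorfer, M. N. Spijker (1983). On the existence of solutions to the algebraic equations in implicit Runge-Kutta methods. *BIT* 23.
- I. Dattner, C. A. J. Klaassen (2015). Optimal rate of direct estimators in systems of ordinary differential equations linear in functions of the parameters. *Electron. J. Stat.* 9.
- K. Dekker (1984). Error bounds for the solution to the algebraic equations in Runge-Kutta methods. *BIT* 24.
- W. W. Hager, H. Hou, S. Mohapatra, A. V. Rao, X.-S. Wang (2019). Convergence rate for a Radau hp collocation method applied to constrained optimal control. arXiv:1605.02121.
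- E. Hairer, G. Wanner (1996). *Solving Ordinary Differential Equations II*, 2nd ed. Springer.
- B. Holm, T. P. Wihler (2018). Continuous and discontinuous Galerkin time stepping methods for nonlinear initial value problems with application to finite time blow-up. arXiv:1407.5520.
- W. H. Hundsdorfer, M. N. Spijker (1987). On the algebraic equations in implicit Runge-Kutta methods. *SIAM J. Numer. Anal.* 24.
- J. F. B. M. Kraaijevanger, J. Schneid (1991). On the unique solvability of the Runge-Kutta equations. *Numer. Math.* 59.
- I. Kyza, S. Metcalfe, T. P. Wihler (2018). hp-Adaptive Galerkin time stepping methods for nonlinear initial value problems. arXiv:1612.06672.
- D. A. Messenger, D. M. Bortz (2021). Weak SINDy: Galerkin-based data-driven model selection. *Multiscale Model. Simul.* 19.
- P. Nevai (1979). *Orthogonal Polynomials.* Mem. Amer. Math. Soc. 213.
- A. Reyes-Velázquez, S. Güttel (2026). Integral chemical reaction neural networks. arXiv:2609.21715.
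- D. Schötzau, C. Schwab (2000). An hp a priori error analysis of the DG time-stepping method for initial value problems. *Calcolo* 37.
- G. Szegő (1975). *Orthogonal Polynomials*, 4th ed. Amer. Math. Soc.
- J. M. Varah (1982). A spline least squares method for numerical parameter estimation in differential equations. *SIAM J. Sci. Stat. Comput.* 3.

SUPPLEMENTARY MATERIALS

## A PROOF OF THE REDUCTION (LEMMA 3.1)

Given a model and data, put $e=X-\hat X$ and $g_j=h(f(X_j)-f(\hat X_j))$. Then $|g_j|\le\lambda|e_j|$ and

$$e-Ag=\mathrm{Res}(X)-\mathrm{Res}(\hat X).\tag{18}$$

So $\Gamma$ is at most the supremum in the lemma.

Conversely, fix an admissible pair and a unit vector $v$. Take $h=1$, $X_0=0$ and $X_j=\tau_jv+\xi e_j$, with $\xi>0$ small. Define

$$f(x)=v+\sum_{j:\,e_j\ne0}\frac{g_j}{|e_j|}\big(\xi|e_j|-|x-X_j|\big)_+ .$$

In this proof, constants may depend on $K$ and on the pair. The summands are $\lambda$-Lipschitz and are supported in disjoint balls, so $f$ is $\lambda$-Lipschitz. We have $f(X_j)=v+\xi g_j$ and $f(\tau_jv)=v$. Hence

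$$\mathrm{Res}(X)=\xi(e-Ag),\qquad\mathrm{Res}\big((\tau_jv)_j\big)=0.$$

Since $f=v+O(\xi)$ everywhere, the exact solution advances in direction $v$ with speed at least $1/2$. It therefore spends time $O(\xi)$ in the balls, and $\hat x(\tau)=\tau v+O(\xi^2)$. It follows that

$$\sqrt{L_1}=\xi\|e\|+O(\xi^2),\qquad\sqrt{L_2}=\xi\|e-Ag\|,\qquad\sqrt Q=O(\xi^2).$$

Letting $\xi\to0$ proves all the assertions. $\square$

## B STRUCTURE OF THE INTEGRATION MATRIX (LEMMA 3.2)

**Entries above the diagonal.** Put $\omega=P_K-P_{K-1}$ and $H=\tau\omega'$. The Legendre differentiation formulas give

$$H=K(P_K+P_{K-1}),\qquad H'=-\frac{K^2\omega}{1-\tau}.$$

Thus $\omega'(\tau_j)=2Kp_j/\tau_j$. The zeros of $\omega$ are simple, so the signs $\chi_j$ alternate.

We apply Sonin's argument, see Szegő (1975), §7.31. On $[0,1)$,

$$\Big(H^2+\frac{K^2\tau\omega^2}{1-\tau}\Big)'=\frac{K^2\omega^2}{(1-\tau)^2}\ge0.$$

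Hence, for $i<K$, we have $|H|\le|H(\tau_i)|=2K|p_i|$ on $[0,\tau_i]$.

Fix $i<j$ and let

$$\psi(\tau)=\frac{1-\tau}{\tau_j-\tau}=1+\frac{1-\tau_j}{\tau_j-\tau}.$$

This function is nondecreasing on $[0,\tau_i]$, and $\psi(0)\ge1$. Using $w_j=\tau_j/(K^2p_j^2)$, we get

$$l_j=\frac{\omega}{(\tau-\tau_j)\omega'(\tau_j)}=\frac{w_jp_j}{2K}\,\psi H'.$$

Integration by parts gives $A_{ij}=w_jp_ip_j\kappa_{ij}$, with

$$\kappa_{ij}=\psi(\tau_i)-\int_0^{\tau_i}\psi'\,\frac H{H(\tau_i)}\in\big[\psi(0),\,2\psi(\tau_i)-\psi(0)\big].$$

This proves (4).

**The remaining entries.** Exactness of the quadrature gives $l_j=w_j\sum_{k<K}(2k+1)P_k(\tau_j)P_k$. Integrating term by term,

$$\frac{2A_{ij}}{w_j}=1+p_ip_j+\sum_{k=0}^{K-2}\big[P_{k+1}(\tau_i)P_k(\tau_j)-P_k(\tau_i)P_{k+1}(\tau_j)\big].$$

The sum is antisymmetric in $i,j$. Hence $A_{ij}/w_j+A_{ji}/w_i=1+p_ip_j$, which is the classical identity behind the algebraic stability of Radau IIA. It gives $0\le A_{ii}\le w_i\lesssim1/K$, and $E_{ij}=w_jp_ip_j(1-\kappa_{ji})$ for $i>j$. Together with (4), this shows that

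$$|E_{ij}|\le2w_j|p_ip_j|\,\frac{1-\tau_i}{|\tau_i-\tau_j|}\qquad(i\ne j).$$

For $j=K$, the right side is at most $2K^{-2}$, which suffices. For $j<K$, (2) bounds it by a constant times

$$\frac{(\sin\varphi_i\cos\varphi_j)^{1/2}(\cos\varphi_i\sin\varphi_j)^{3/2}}{K^2\sin(\varphi_i+\varphi_j)\,|\sin(\varphi_i-\varphi_j)|}\le\frac1{K^2|\sin(\varphi_i-\varphi_j)|}\lesssim\frac1{K|i-j|}.$$

Here we used that each of the two products in the numerator is at most $\sin(\varphi_i+\varphi_j)$. $\square$

**Derivation of (3).** Theorem 8.21.13 of Szegő (1975) states that, for fixed Jacobi parameters $a,b>-1$, fixed $c>0$, and $c/k\le\vartheta\le\pi-c/k$,

$$P_k^{(a,b)}(\cos\vartheta)=\frac{\cos\big((k+\frac{a+b+1}2)\vartheta-(a+\frac12)\frac\pi2\big)+O\big((k\sin\vartheta)^{-1}\big)}{\sqrt{\pi k}\,(\sin\frac\vartheta2)^{a+1/2}(\cos\frac\vartheta2)^{b+1/2}}.$$

For regular $j$, write $2\tau_j-1=\cos\vartheta$. This is a zero of $P^{(1,0)}_{K-1}$, so $\sin(K\vartheta-\pi/4)=O((K\sin\vartheta)^{-1})$. The formula for $P_K^{(0,0)}$ then gives

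$$|p_j|=(\pi K)^{-1/2}\big(\tau_j(1-\tau_j)\big)^{-1/4}\Big(\sqrt{\tau_j}+O\big((K\sin\vartheta)^{-1}\big)\Big).$$

The relative error is $O\big((K\tau_j\sqrt{1-\tau_j})^{-1}\big)=O(K^{-1/2})$. The formula for $w_j$ follows.

## C PROOF OF THE CONTINUOUS APPROXIMATION (LEMMA 3.3)

By homogeneity take $N=1$. Then $|g_j|\le2\lambda e^{s_j}$ for all $j$. Put $b=e^\lambda/K\le50$. Since $e^\lambda/\lambda$ increases on $[1,\infty)$, we have $b/\lambda\lesssim1/\log K$. The bound $|\zeta|\lesssim b$ follows from $\int_0^\infty t^{-1/4}e^{-t}dt<\infty$.

**The causal part.** On the interval $J$ of a pair, (3) gives $\lambda w_j=\frac12|J|(1+O(K^{-1/2}))$ for both indices. So the pair contributes

$$\int_J\frac{G^++G^-}2+O\Big(K^{-1/2}\int_Je^\sigma d\sigma\Big)$$

to $\sum w_jg_j$. The unpaired cells, an incomplete pair, and the gap between $s$ and $\lambda W_{i-1}$ have total length $O(\lambda K^{-1/2})$. Therefore

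$$\sum_{j<i}w_jg_j=y(s)+O(\lambda K^{-1/2}e^s).\tag{19}$$

**The feedback coefficient.** Put $z=\sum_jw_jp_jg_j$ and $\tilde z=(\pi K)^{-1/2}\lambda^{-1/4}z$. With $k=K+1-j$, (2) gives $\bar\tau_j\asymp(k/K)^2$ and $w_j|p_j|\lesssim K^{-3/2}(k/K)^{1/2}$. Summing over $k$, we obtain, for $a\in\{0,1\}$,

$$\sum_jw_j|p_j|\lesssim K^{-1/2},\qquad\sum_jw_j|p_j|(1-\tau_j)^ae^{s_j}\lesssim K^{-1/2}e^\lambda\lambda^{-3/4-a}.\tag{20}$$

We claim that

$$\tilde z=\zeta+O(1/\log K).\tag{21}$$

Indices with $s_j\le\lambda/2+1$ contribute at most $O(\lambda e^{\lambda/2}/K)$ to $\tilde z$, in absolute value. The unpaired indices near $\tau=1$ have $k\lesssim K^{3/4}$ and contribute $O(\lambda K^{-3/8})$. The corresponding parts of the integral defining $\zeta$ satisfy the same bounds.

It remains to consider pairs whose interval $J$ lies in $[\lambda/2,\lambda]$. For either index $j$ of such a pair and $\sigma\in J$, (3) gives

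$$\frac{|p_j|}{(\pi K)^{1/2}\lambda^{1/4}}\cdot\frac{\lambda w_j}{|J|}=\frac{(\lambda-\sigma)^{-1/4}}{2\pi K}\Big(1+O\Big(K^{-1/3}+\frac{\lambda-\sigma}\lambda\Big)\Big).$$

The main terms add up to the integral defining $\zeta$ over these intervals. The errors total $O(bK^{-1/3}+b/\lambda)$. This proves (21).

**The noncausal part.** Call $j$ *near* if $\tau_j\le\tau_i+1/2$, and *far* otherwise. By Lemma 3.2, the near indices contribute

$$O\big(K^{-1}\log K\cdot\lambda e^{s_i+\lambda/2}\big)=O(K^{-1/4}e^s)$$

to $(Eg)_i$. If $\tau_i>1/2$, there are no far indices, and $s^{1/4}|\zeta|\lesssim\lambda^{1/4}e^{s+\lambda/2}/K\lesssim K^{-1/4}e^s$. With (19), this proves (5) in that case.

Suppose that $\tau_i\le1/2$. Then $|p_i|\lesssim K^{-1/2}\tau_i^{1/4}$. For far $j$, (4) gives $0\le\kappa_{ij}-1\le4(1-\tau_j)$. By (20), replacing $\kappa_{ij}$ by 1 costs $O(s_i^{1/4}b/\lambda)$. Extending the resulting sum to the near indices costs $O(\lambda e^{s_i+\lambda/2}/K)$. Hence

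$$(Eg)_i=p_iz+O(\delta(s))=\chi_i\,(\pi K)^{1/2}\lambda^{1/4}|p_i|\,\tilde z+O(\delta(s)).$$

If $i$ is regular, (3) gives

$$(\pi K)^{1/2}\lambda^{1/4}|p_i|=s_i^{1/4}\big(1+O(K^{-1/2}+s_i/\lambda)\big).$$

If it is not, both the left side and $s_i^{1/4}$ are $O(\lambda^{1/4}K^{-1/8})$. Moreover $|s^{1/4}-s_i^{1/4}|\le K^{-1/8}$, and $|\tilde z|\lesssim b$ by (20). Using (21) and $b/\lambda\lesssim1/\log K$, we conclude that $(Eg)_i=\chi_is^{1/4}\zeta+O(\delta(s))$. Adding (19) proves (5). $\square$

## D PROOF OF THE BOUNDS FOR EVERY DEGREE (PROPOSITION 3.6)

Let $\mathcal I$ denote interpolation at the $K$ Radau nodes. We use the following estimate, see Canuto et al. (2006), §5.4.3. For $1\le k\le K$ and $\phi\in H^k(0,1)$,

$$\|\phi-\mathcal I\phi\|_{L^2}\le C(k)K^{-k}\|\phi^{(k)}\|_{L^2}.\tag{22}$$

It extends componentwise to $\mathbb R^n$ with the same constant.

a) By (2) and Lemma 3.2, $|A_{ij}|\lesssim1/K$. So the Euclidean operator norm of $A$ is $O(1)$, and the claim follows from (18).

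b) Let $q=\sum_jhf(X_j)l_j$, $x(\tau)=X_0+\int_0^\tau q$ and $\phi=hf(x)$. Then $x(\tau_j)=X_j-\mathrm{Res}(X)_j$. Exactness of the quadrature gives

$$\|q\|_{L^2}\le hM,\qquad\|q-\mathcal I\phi\|_{L^2}^2\le\lambda^2\sum_jw_j|\mathrm{Res}(X)_j|^2\lesssim\lambda^2L_2/K.$$

Since $\|\phi'\|_{L^2}\le\lambda hM$, (22) yields $\|q-\phi\|_{L^2}\lesssim\lambda\big(\sqrt{L_2/K}+hM/K\big)$. Now $x'=hf(x)+(q-\phi)$, so Gronwall's lemma gives $|x(\tau)-\hat x(h\tau)|\le e^\lambda\|q-\phi\|_{L^2}$. Taking the norm over the nodes proves b).

c) With $\phi(\tau)=h\dot{\hat x}(h\tau)$, we have $\mathrm{Res}(\hat X)_i=\int_0^{\tau_i}(\phi-\mathcal I\phi)$. Thus $Q\le K\|\phi-\mathcal I\phi\|_{L^2}^2$, and (22) applies. The case $k=1$ is always available because $f\circ\hat x$ is Lipschitz. $\square$
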